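# Nearly Parametric Off-Policy Policy Gradients from Logged Action Probabilities and a Bounded Transition Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy estimation usually relies on importance sampling, whose variance can grow exponentially with the horizon, or on a Bellman equation over the state space, which requires smoothness or a suitable function class. We study a different route for time-homogeneous discounted Markov decision processes with bounded rewards. The data are $n$ episodes of a known behavioral policy, and the one-step importance ratios have second moment at most $C$. Suppose the transition densities are uniformly bounded in $L^2$ with respect to some unknown probability measure. Then the return and, under moment conditions on the score, the policy gradient can be estimated with mean squared error $n^{-1+o(1)}$, with no smoothness and in any state dimension. For a discount $\gamma$ with $\gamma^2C>1$, the minimax error is $n^{-1}(\gamma^2C)^{(1+o(1))\log n/\log\log n}$. The estimator extrapolates short importance-weighted rollouts in closed form. We also find the minimax exponents when only part of the kernel has such a density, and for deterministic policies under smoothness in the action alone. The sample complexity is polynomial in the horizon, with a degree that grows linearly in the density bound. We prove that this growth is necessary.

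## 1 Introduction

Reinforcement learning on physical systems often has to work from a fixed batch of data. Improving a policy then requires its return and its gradient to be estimated from the behavior of another policy.

Each classical estimator has a cost. Importance sampling [2] is unbiased, but it multiplies one ratio per time step. Semi-gradient methods [3] avoid the product by dropping a term of the gradient. Tosatto, Carvalho and Peters [1] avoid both problems with the Nonparametric Off-Policy Policy Gradient (NOPG), which differentiates the closed-form solution of a kernel-based Bellman equation. Their analysis needs Lipschitz conditions, and they identify the curse of dimensionality as the remaining obstacle. More generally, methods that escape the variance of importance sampling almost always do so by learning a function of the state.

The closed form in [1] suggests an alternative. With a constant discount, the estimated return is $\boldsymbol\varepsilon_0^\top(I-\gamma\hat{\mathbf P})^{-1}\mathbf r$, where $\hat{\mathbf P}$ has one row per sample. By Cramer's rule, this is a ratio of two polynomials in $\gamma$. If the transitions have a bounded density, Fredholm's theory gives a similar fraction for the *true* return. Its numerator and denominator have rapidly decaying coefficients, however irregular the dynamics are. A few time steps therefore determine the fraction accurately, and over a few time steps importance sampling is affordable.

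Sekhari et al. [4] introduced extrapolation from short rollouts for processes of finite rank, at a cost exponential in the rank. The processes considered here generally have infinite rank.

**Contribution.** We assume a time-homogeneous process, bounded rewards, and episodes from a known behavioral policy.

1. We give a closed-form estimator of the return and the policy gradient. Under an $L^2$ bound on the transition density and moment bounds on the ratios and the score, its mean squared error is $n^{-1+o(1)}$. It needs no smoothness, function class, mixing or state coverage.
2. We prove matching lower bounds, including the leading constant in the $o(1)$ term. If a fraction $\kappa$ of each transition is left unrestricted, we determine the minimax exponent for every $\kappa$.
3. For a fixed bound $\Lambda$ on the squared $L^2$ norm of the density, we show that the sample complexity of estimating the return is polynomial in the horizon. Its degree must grow linearly with $\Lambda$.
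4. For deterministic policies, we obtain the exponents of a problem with a single state. This needs the density bound, smoothness in the action, and exploration around the target actions.

Unlike NOPG, the method needs action probabilities and episodes. Its constants are exponential in $\Lambda$, so the results concern what is statistically possible. We report no experiments.

## 2 Problem Statement

Consider a Markov decision process (MDP) with standard Borel state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $p$, initial distribution $\mu_0$ and discount $\gamma\in(0,1)$. Rewards lie in $[-1,1]$ and have mean $r(s,a)$. Neither the MDP nor the policies depend on time. The return of $\pi_\theta$ and the horizon are

$$J=\mathbb E_{\pi_\theta}\sum_{t\ge0}\gamma^tr_t,\qquad H=\frac1{1-\gamma}.$$

We take $\theta$ scalar, since partial derivatives can be estimated one at a time. The dataset consists of $n$ independent episodes of finite length $L$, started from $\mu_0$ and generated by a known behavioral policy $\beta$.

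**Assumption 1 (transitions).** There are $\Lambda\ge1$, $\kappa\in[0,1]$ and a probability measure $\nu$ such that

$$p(\mathrm ds'|s,a)=p_1(s'|s,a)\,\nu(\mathrm ds')+p_2(\mathrm ds'|s,a),$$

where $p_1,p_2$ are measurable and nonnegative, and for all $(s,a)$,

$$\int p_1(s'|s,a)^2\,\nu(\mathrm ds')\le\Lambda,\qquad p_2(\mathcal S|s,a)\le\kappa .$$

Our estimators use neither $\nu$ nor this decomposition. The assumption covers the following cases.

- A transition density bounded by $\Lambda$ gives $\kappa=0$.
- Let $s'=f(s,a)+\mathcal N(0,\sigma^2I)$, with $f$ measurable and $\|f\|_2\le f_{\max}$. Then $\kappa=0$ and $\Lambda=e^{f_{\max}^2/\sigma^2}$, in every dimension.
- Suppose the distributions $p(\cdot|s,a)$ are covered by $\Lambda$ total variation balls of radius $\kappa$. Then the assumption holds with $\nu$ the average of the centers.
- Every MDP satisfies it with $\kappa=\Lambda=1$.

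**Assumption 2 (overlap).** The ratio $\rho(s,a)=\pi_\theta(a|s)/\beta(a|s)$ exists and $\mathbb E_\beta[\rho^2|s]\le C$.

The last assumption is needed only for the gradient.

**Assumption 3 (score).** There is a score $g(s,a)$ with $\|\pi_{\theta+\epsilon}(\cdot|s)-(1+\epsilon g)\pi_\theta(\cdot|s)\|_{TV}=o(\epsilon)$, uniformly in $s$. It satisfies $\mathbb E_\beta[\rho|g|\,|\,s]\le C_g$ and $\mathbb E_\beta[\rho^2g^2|s]\le C_g^2C$.

If $\gamma^2C<1$, per-decision importance sampling already has bounded variance. The case of interest is $\gamma^2C>1$.

## 3 Extrapolated Off-Policy Policy Gradient

We first write the solution of the Bellman equation as a fraction. We then estimate the fraction and its gradient, and analyze the error. All proofs are in the appendix.

### 3.1 A Fredholm Form of the Bellman Equation

Complex weights let us treat returns, gradients and deterministic policies together. Let $\mathcal B$ be the space of bounded measurable complex functions on $\mathcal S$, with the supremum norm. For a weight $w:\mathcal S\times\mathcal A\to\mathbb C$, define

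$$(A_wf)(s)=\gamma\,\mathbb E_\beta[w(s,a)f(s')|s],\qquad r_w(s)=\mathbb E_\beta[w(s,a)r(s,a)|s].$$

The corresponding Bellman equation is $V=r_w+A_wV$.

**Definition 1.** A weight $w$ is *$(C,\Lambda,\tau)$-admissible*, with $\Lambda\ge1$, if

$$\mathbb E_\beta[|w|^2|s]\le C,\qquad\|r_w\|\le2,\qquad\|A_w\|\le\frac{1+\gamma}2,\qquad A_w=U\iota+E .$$

Here $\iota:\mathcal B\to L^2(\nu)$ is the natural map for some probability measure $\nu$. The operator $U:L^2(\nu)\to\mathcal B$ has norm at most $\sqrt\Lambda$, and $E:\mathcal B\to\mathcal B$ has norm at most $\tau$.

Under Assumptions 1 and 2, the Cauchy–Schwarz inequality shows that $\rho$ is $(C,\Lambda,\gamma\kappa)$-admissible. For an admissible weight, set

$$c_t=\mu_0A_w^tr_w=\mathbb E_\beta\Big[\gamma^tr_t\prod_{i=0}^tw(s_i,a_i)\Big],\qquad F(z)=\sum_{t\ge0}c_tz^t, \tag{1}$$

and write $J[w]=F(1)$. Then $|J[w]|\le4H$ and $J[\rho]=J$. The series $F$ may converge only slightly beyond $z=1$, but it is a quotient of functions that are controlled on a larger disc.

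**Theorem 1.** *Let $w$ be $(C,\Lambda,\tau)$-admissible, and let $R>1$ satisfy $R\tau<1$. Set*

$$b=\frac R{R-1},\qquad\Omega=\frac{\Lambda R^2}{(1-R\tau)^2},\qquad M=(300H)^{b\Omega}. \tag{2}$$

*There are functions $N$ and $D$, analytic on a neighborhood of $\{|z|\le R\}$ and bounded by $M$ on that disc, such that $DF=N$ as power series, $D(1)=1$ and $N(1)=J[w]$.*

The existence of a fraction is classical. What we need is a bound that survives the normalization $D(1)=1$, is polynomial in $H$, and does not involve the state space.

The equation $DF=N$ is linear in $(N,D)$, so it can be fitted by least squares. For a power series $f=\sum_jf_jz^j$, write

$$[f]_k=\sum_{j<k}f_jz^j,\qquad\|f\|^2=\sum_j|f_j|^2,\qquad\|f\|_R^2=\sum_j|f_j|^2R^{2j}.$$

**Definition 2.** Fix a window $k\le L$, a radius $R>1$ and a confidence level $\delta\in(0,1)$.

1. Divide the episodes into $m=\lceil8\log(2k/\delta)\rceil\le n$ blocks of size $\lfloor n/m\rfloor$.
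2. For each $t<k$, average the variable inside the expectation in (1) over each block. Let $\hat c_t$ be the median of these averages, taken separately for the real and imaginary parts.
3. Put $\hat F=\sum_{t<k}\hat c_tz^t$ and $\lambda^2=\frac{8m}n\sum_{t<k}\gamma^{2t}C^{t+1}$. Among polynomials of degree at most $k$, let $(\hat N,\hat D)$ minimize

$$\big\|[\hat D\hat F-\hat N]_k\big\|^2+\lambda^2\big(\|\hat N\|_R^2+\|\hat D\|_R^2\big)\quad\text{subject to}\quad\hat D(1)=1. \tag{3}$$

The estimate $\hat J[w]$ is $\hat N(1)$, projected onto the disc of radius $4H$.

The objective in (3) is a positive definite form $\mathbf x^*\mathbf W\mathbf x$ in the $2k+2$ coefficients. Let $\mathbf 1_N$ and $\mathbf 1_D$ indicate the coordinates of the two polynomials. Then

$$\hat N(1)=\frac{\mathbf 1_N^\top\mathbf W^{-1}\mathbf 1_D}{\mathbf 1_D^\top\mathbf W^{-1}\mathbf 1_D}. \tag{4}$$

States enter only through the weights. In particular, the estimator applies when part of the state is hidden from both the policies and the learner.

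### 3.2 Gradient Estimation

Consider the weight $w_\zeta=\rho(1+\zeta g)$, and let $x=1+|\zeta|C_g$. If $x\le2$ and $\gamma x\le(1+\gamma)/2$, then

$$w_\zeta\ \text{ is }\ (Cx^2,\Lambda x^2,\gamma\kappa x)\text{-admissible}. \tag{5}$$

Both $A_{w_\zeta}$ and $r_{w_\zeta}$ are affine in $\zeta$. By Assumption 3, for real $\zeta$ they agree to first order with the operator and the reward of $\pi_{\theta+\zeta}$. Hence $J[w_\zeta]$ is analytic near zero, and its derivative at zero is the full gradient $\partial_\theta J$. We estimate it by the discrete Cauchy formula

$$\widehat{\partial_\theta J}=\operatorname{Re}\sum_{l=0}^{k-1}e^{-2\pi il/k}\,\hat J[w_{\zeta_l}],\qquad\zeta_l=\frac{e^{2\pi il/k}}k. \tag{6}$$

> **Algorithm 1: Extrapolated Off-Policy Policy Gradient**
>
> **Input:** the ratios, scores and rewards of the first $k$ steps of each episode.
>
> 1. For each $l<k$, compute $\hat c_0,\dots,\hat c_{k-1}$ with the weight $w_{\zeta_l}$.
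> 2. Compute $\hat J[w_{\zeta_l}]$ from (4), with $C(1+C_g/k)^2$ in place of $C$.
> 3. Return (6).

### 3.3 A Theoretical Analysis

**Theorem 2.** *In the setting of Theorem 1, with probability at least $1-\delta$,*

$$|\hat J[w]-J[w]|\le4b^2M^2\big(\sqrt k\,\lambda+R^{-k}\big).$$

Importance sampling truncated after $k$ steps has a bias of order $\gamma^k$. Here $\gamma^k$ is replaced by $R^{-k}$ for any $R<1/(\gamma\kappa)$. When $\kappa=0$, the radius can be arbitrarily large.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\kappa<1$, and let $0<\epsilon\le H$. Set*

$$R=\frac2{1+\kappa},\qquad\Gamma=\frac{32\,(300H)^{16\Lambda/(1-\kappa)^3}}{(1-\kappa)^2\,\epsilon},\qquad k=\Big\lceil\frac{\log\Gamma}{\log R}\Big\rceil .$$

*If $L\ge k$ and $n\ge8mk^2C\,\Gamma^{2+\log C/\log R}$, then $|\hat J[\rho]-J|\le\epsilon$ with probability at least $1-\delta$.*

*Let $\Pi$ be a finite class of policies satisfying Assumption 2, and use $\delta/|\Pi|$ in place of $\delta$. Under the same conditions, the policy with the largest estimate is $2\epsilon$-optimal in $\Pi$ with probability at least $1-\delta$.*

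For fixed $\Lambda$, $C$ and $\kappa<1$, batch policy search therefore needs a number of episodes polynomial in $H$, $1/\epsilon$ and $\log|\Pi|$, with no realizability assumption.

#### 3.3.1 Minimax Rates

The minimax risk is the smallest worst-case mean squared error over all problems that satisfy the assumptions with the given constants. Competing estimators know both policies and observe every state, action and reward.

**Theorem 3.** *Fix $\gamma$ and $C$ with $\gamma^2C>1$, and fix $\Lambda>1$, $C_g\ge2$ and $\kappa\in[0,1]$. Let the episodes have any finite length $L=L_n\ge1+\log n/\log C$. Under Assumptions 1–3, the minimax risks for $J$ and for $\partial_\theta J$ both equal*

$$\frac{(\gamma^2C)^{(1+o(1))k_n}}n,\qquad k_n=\begin{cases}\dfrac{\log n}{\log\log n}&\text{if }\kappa=0,\\[2mm]\dfrac{\log n}{\log(C/\kappa^2)}&\text{if }\kappa>0.\end{cases}$$

*They are attained by $\hat J[\rho]$ and by (6), with a tuning that does not depend on $\Lambda$.*

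For $\kappa=0$, the risk is $n^{-1+o(1)}$ but not $O(1/n)$. The lower bound holds even when all transition densities lie in $[1/2,3/2]$, so the extra factor is not due to poor state coverage or slow mixing.

For $\kappa>0$, the risk is $n^{-\phi(\kappa)+o(1)}$, where

$$\phi(\kappa)=\frac{\log\big(1/(\gamma\kappa)^2\big)}{\log(C/\kappa^2)}. \tag{7}$$

At $\kappa=1$, which includes general deterministic dynamics, this is the exponent of truncated importance sampling. It increases to $1$ as $\kappa\to0$. Thus only the unrestricted part of the kernel causes a polynomial loss in the rate.

#### 3.3.2 The Price of the Density Bound

For $\kappa=0$ and $C=2$, Corollary 1 uses $H^{O(\Lambda)}$ episodes at constant accuracy, for large $H$. The linear growth of the degree is necessary.

**Theorem 4.** *Let $d\ge2$ be an integer, and let $H\ge d$, $\Lambda=2d+2$, $\kappa=0$ and $C=2$. Suppose $n\le\frac18(H/d)^{d-1}$, with any finite episode length. For every estimator of $J$, there is a problem satisfying Assumptions 1 and 2 on which its error is at least $H/4$ with probability at least $1/5$.*

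#### 3.3.3 Deterministic Policies

A deterministic policy on $\mathcal A=\mathbb R^{d_a}$ has no importance ratio. Smoothing it with a shrinking bandwidth makes $C$ grow with $n$, which is too costly in a product of $k$ ratios. We instead combine all bandwidths in one power series and extrapolate a second time.

Below, the $C^\alpha$ norm bounds the derivatives up to order $\lceil\alpha\rceil-1$, together with the Hölder seminorm of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones.

**Theorem 5.** *Let Assumption 1 hold with $\kappa=0$, and let $\pi_\vartheta$ be deterministic for $\vartheta$ in a fixed open interval around $\theta$. Assume the following, uniformly in $s$, for some $\alpha>0$.*

1. *The functions $a\mapsto r(s,a)$ and $a\mapsto\int f\,\mathrm dp(\cdot|s,a)$ have $C^\alpha$ norm at most $L_0$, for every measurable $|f|\le1$.*
2. *The function $\vartheta\mapsto\pi_\vartheta(s)-\pi_\theta(s)$ has $C^\alpha$ norm at most $L_0$.*
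3. *The known density $\beta(\cdot|s)$ is at least $\beta_0>0$ on the unit ball around each $\pi_\vartheta(s)$.*

*For every $\eta>0$ there are estimators, using $o(\log n)$ steps per episode, whose root mean squared errors are*

$$O\big(n^{-\frac\alpha{2\alpha+d_a}+\eta}\big)\ \text{ for }J,\qquad O\big(n^{-\frac{\alpha-1}{2\alpha+d_a}+\eta}\big)\ \text{ for }\partial_\theta J\text{ when }\alpha>1,$$

*uniformly over this class. For episodes of length $n^{o(1)}$, neither exponent can be improved in general, even with a single state.*

Neither the state dimension nor the horizon enters these exponents.

## 4 Related Work

### 4.1 Model-Free

**Learned value functions and density ratios.** Stationary density ratios [9] and doubly robust estimators [10], [11] avoid long products of weights. Their parametric rates require sufficiently accurate estimates of functions of the state. Higher-order debiasing [12] weakens the required accuracy. Recent methods relax Bellman completeness [13], [14], but keep a class that approximates the value function or the occupancy ratio. Xie and Jiang [6] assume bounded transition densities together with realizability. For deterministic policies, Kallus and Uehara [15] obtain mean squared errors $n^{-4/5}$ for the value and $n^{-4/7}$ for the gradient, under conditions on learned nuisance functions. Our estimators learn no function of the state.

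**Importance sampling.** Hu and Wager [5] find the minimax rate for average rewards in partially observed processes that mix geometrically. Their exponent is formally (7) at $\gamma=1$, with the mixing factor in place of $\kappa$, and our lower bound for $\kappa>0$ uses a chain of the same kind. The two parameters are different: an MDP can have $\kappa=0$ and not mix at all.

**Hardness.** Exponential lower bounds are known under coverage and realizability, even with trajectories [16]. They do not conflict with Corollary 1, because for fixed $\kappa<1$ the constant $\Lambda$ of a layered process grows with the number of layers. Our device of hiding a small process in many relabeled states is standard [4], [17]. Without smoothness, knowledge of the behavioral policy is needed for uniform consistency even in one-step problems [18].

### 4.2 Model-Based

Kernel-based Bellman equations [1], [19] need neither episodes nor action probabilities, but rely on smoothness in the state.

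The closest work is that of Sekhari et al. [4]. For a time-homogeneous MDP of rank $d$, they use the Cayley–Hamilton theorem to extrapolate importance-weighted rewards. They obtain a sample complexity of order $H^{4d}|\mathcal A|^{3d}\log|\Pi|/\epsilon^2$, and a lower bound for policy search that is exponential in $d$. Theorem 4 is an analogue for evaluating a single policy.

Approximating an operator of our class to accuracy $\epsilon$ can require a rank polynomial in $1/\epsilon$. A reduction to finite rank would therefore not give a polynomial bound. We replace the characteristic polynomial by a regularized Fredholm determinant and control its growth instead of its degree.

The numerical ingredients have a long history. They include Padé approximation of integral equations [7], its regularization [8], stable analytic extrapolation [23], and the median of means [24].

## 5 Conclusion and Future Work

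In a time-homogeneous MDP with logged action probabilities, a bound on the transition density can replace a model of the states. Under moment bounds on the ratios and the score, returns and policy gradients are estimable at a nearly parametric rate, and the remaining factor is determined to first order in its logarithm.

The main limitation is the exponential dependence on $\Lambda$, which Theorem 4 shows to be unavoidable in this class. It would be useful to combine the two approaches, with a nonparametric Bellman equation handling the smooth part of the kernel and extrapolation handling the rest. Adaptation to an unknown $\kappa$ is also open.

# Appendix

## A Proofs for the Theoretical Analysis

### A.1 Existence and Size of the Fraction

We use the following facts about the regularized determinant of a Hilbert–Schmidt operator $T$ [20]. We have $\det_2(I)=1$, and $\det_2(I-T)=0$ exactly when $I-T$ is not invertible. The determinant is analytic along analytic families of Hilbert–Schmidt operators. Finally, Carleman's inequalities hold, the second whenever the inverse exists:

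$$|{\det}_2(I-T)|\le e^{\|T\|_{HS}^2/2},\qquad\|{\det}_2(I-T)\,(I-T)^{-1}\|\le e^{(1+\|T\|_{HS}^2)/2}. \tag{8}$$

We also need a lower bound at $z=1$.

**Proposition 1.** *Let $f$ be analytic on a neighborhood of $\{|z|\le R\}$, with $f(0)=1$ and $|f|\le e^{\Omega/2}$ on that disc. Suppose its zeros in the disc have modulus at least $2/(1+\gamma)$. Then*

$$-\log|f(1)|\le b\,\Omega\,(2+\log 2H).$$

*Proof.* By the Poisson–Jensen formula,

$$v(z):=\frac\Omega2-\log|f(z)|=v_0(z)+\sum_\xi\mathcal G(z,\xi),\qquad\mathcal G(z,\xi)=\log\frac{|R^2-\bar\xi z|}{R|z-\xi|}.$$

Here $v_0\ge0$ is harmonic, and $\xi$ runs over the zeros in $|\xi|<R$. Harnack's inequality gives $v_0(1)\le\frac{R+1}{R-1}v_0(0)\le2b\,v_0(0)$.

Fix a zero, and put $x=|\xi|$ and $y=1-x/R$. Then $\mathcal G(0,\xi)=\log(R/x)\ge y$. For a given modulus, $\mathcal G(1,\xi)$ is largest on the positive axis, so

$$\mathcal G(1,\xi)\le\log\frac{R^2-x}{R(x-1)}=\log\Big(1+\frac{(R+1)y}{x-1}\Big).$$

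If $x\ge(R+1)/2$, the right side is at most $4by\le4b\,\mathcal G(0,\xi)$.

Otherwise $y\ge1/(2b)$. Since $x\ge2/(1+\gamma)$, we also have $x/(x-1)\le2H$. Therefore

$$\mathcal G(1,\xi)\le\log\frac Rx+\log\frac x{x-1}\le(1+2b\log2H)\,\mathcal G(0,\xi).$$

Summing gives $v(1)\le2b(2+\log2H)\,v(0)$. The claim follows because $v(0)=\Omega/2$ and $-\log|f(1)|\le v(1)$. ∎

**Proof of Theorem 1.** Let $W:L^2(\nu)\to\mathcal B$ be bounded, and let $(e_i)$ be an orthonormal basis. For each $s$, the functional $f\mapsto(Wf)(s)$ has norm at most $\|W\|$, so $\sum_i|(We_i)(s)|^2\le\|W\|^2$. Integrating against $\nu$ gives $\|\iota W\|_{HS}\le\|W\|$.

For $|z|\tau<1$, define

$$G(z)=(I-zE)^{-1},\qquad T(z)=z\,\iota\,G(z)\,U,\qquad D_0(z)={\det}_2(I-T(z)).$$

The family $T$ is analytic in Hilbert–Schmidt norm. On $|z|\le R$ we have $\|G\|\le(1-R\tau)^{-1}\le\sqrt\Omega$ and $\|T\|_{HS}\le\|zGU\|\le\sqrt\Omega$.

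Since $I-zA_w=G^{-1}(I-zGU\iota)$, the operator $I-zA_w$ is invertible exactly when $I-T$ is. In that case

$$(I-zA_w)^{-1}=G+zGU(I-T)^{-1}\iota G. \tag{9}$$

As $\|A_w\|\le(1+\gamma)/2$, the function $D_0$ has no zero of modulus below $2/(1+\gamma)$. By (8), $|D_0|\le e^{\Omega/2}$ on the disc. Hence Proposition 1 applies to $D_0$.

Away from the zeros of $D_0$, which are isolated, define

$$N_0=D_0\,\mu_0Gr_w+z\,\mu_0GU\big[D_0(I-T)^{-1}\big]\iota Gr_w.$$

By (8), this function is locally bounded, so it extends analytically across those zeros. On $|z|\le R$, using $\Omega\ge1$,

$$|N_0|\le2\sqrt\Omega\,e^{\Omega/2}+2\Omega\,e^{(1+\Omega)/2}\le e^{5\Omega/2}.$$

By (9), $N_0=D_0F$ for $|z|<\min\{R,2/(1+\gamma)\}$, a disc that contains $z=1$.

Set $N=N_0/D_0(1)$ and $D=D_0/D_0(1)$. Both are bounded by

$$\exp\big(\tfrac52\Omega+b\Omega(2+\log2H)\big)\le(2e^5H)^{b\Omega}\le M.\qquad∎$$

### A.2 Error of the Extrapolation

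**Proposition 2.** *If $\|\hat F-[F]_k\|\le\lambda$, then $|\hat N(1)-F(1)|\le4b^2M^2(\sqrt k\lambda+R^{-k})$.*

*Proof.* Parseval's identity gives $\|N\|_R,\|D\|_R\le M$. For power series $f$ and $f'$, the inequalities of Cauchy–Schwarz and Young give

$$\sum_{j\ge i}|f_j|\le\sqrt b\,R^{-i}\|f\|_R,\qquad\|[ff']_k\|\le\sqrt b\,\|f\|_R\,\|[f']_k\|. \tag{10}$$

Compare the minimizer of (3) with

$$N^*=[N]_k,\qquad D^*=[D]_k+z^k\sum_{j\ge k}D_j.$$

This pair is feasible, since $D^*(1)=D(1)=1$. Applying (10) to $D-[D]_k$ gives $\|D^*\|_R^2\le bM^2$. Since $DF=N$,

$$\|[D^*\hat F-N^*]_k\|=\|[D(\hat F-F)]_k\|\le\sqrt b\,M\lambda.$$

The minimum of (3) is therefore at most $3bM^2\lambda^2$. With $M'=\sqrt{3b}\,M$, it follows that

$$\|\hat N\|_R\le M',\qquad\|\hat D\|_R\le M',\qquad\|[\hat N-\hat D\hat F]_k\|\le M'\lambda.$$

Replacing $\hat F$ by $F$ and using (10) gives $\|[\hat N-\hat DF]_k\|\le2\sqrt b\,M'\lambda$.

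Now consider $\Delta=D\hat N-N\hat D$, which satisfies $\Delta(1)=\hat N(1)-F(1)$. We bound its low and high coefficients separately.

As a power series, $\Delta=D(\hat N-\hat DF)$. Hence

$$\sum_{j<k}|\Delta_j|\le\sqrt k\,\|[\Delta]_k\|\le2bMM'\sqrt k\,\lambda.$$

Applying Cauchy–Schwarz to each of the products $D\hat N$ and $N\hat D$ gives $|\Delta_j|\le2MM'R^{-j}$. Hence

$$\sum_{j\ge k}|\Delta_j|\le2bMM'R^{-k}.$$

Finally, $2bMM'\le4b^2M^2$. ∎

**Proof of Theorem 2.** By successive conditioning, the variable inside the expectation in (1) has second absolute moment at most $\gamma^{2t}C^{t+1}$.

Let $\sigma^2$ be the variance of its real or imaginary part. A block contains at least $n/(2m)$ episodes. By Chebyshev's inequality, a block average deviates by more than $\sigma\sqrt{8m/n}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-m/8}\le\delta/(2k)$.

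A union bound over the $2k$ real quantities gives $\|\hat F-[F]_k\|\le\lambda$ with probability at least $1-\delta$. Apply Proposition 2. The final projection cannot increase the error, because $|J[w]|\le4H$. ∎

**Proof of Corollary 1.** Here $b=2/(1-\kappa)$ and $\Omega\le4\Lambda/(1-\kappa)^2$, so $4b^2M^2\le\epsilon\Gamma/2$. The choice of $k$ gives $R^{-k}\le1/\Gamma$ and $C^k\le C\,\Gamma^{\log C/\log R}$. Since $C\ge1$, we get $k\lambda^2\le8mk^2C^k/n\le\Gamma^{-2}$. Theorem 2 gives the first claim, and a union bound over $\Pi$ gives the second. ∎

### A.3 Upper Bounds in Theorem 3

Take $\delta=1/n$, and choose $k$ and $R$ as follows.

- If $\kappa=0$, let $k\ge3$ be the least integer with $(k/\log k)^k\ge n$, and let $R=\sqrt{k/\log k}$.
- If $\kappa>0$, let $k=\lceil k_n\rceil$ and $R=(1-k^{-1/3})/(\gamma\kappa)$.

In both cases $k=(1+o(1))k_n$. For large $n$, we have $k\le L$ and $R>1$, and $b$ stays bounded.

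Consider any weight $w_\zeta$ with $|\zeta|\le1/k$, including $w_0=\rho$. By (5), it is admissible for large $n$, with $x\le1+C_g/k$.

If $\kappa=0$, then $\Omega=O(k/\log k)$ and $R^{-2k}\le1/n$.

If $\kappa>0$, then $1-R\gamma\kappa x\ge k^{-1/3}/2$ for large $n$, so $\Omega=O(k^{2/3})$. Since $(C/\kappa^2)^k\ge n$,

$$R^{-2k}=e^{o(k)}(\gamma\kappa)^{2k}\le e^{o(k)}\frac{(\gamma^2C)^k}n.$$

In both cases $M=e^{o(k)}$, $m=O(\log n)=e^{o(k)}$ and $x^{2k}=O(1)$. The failure event in Theorem 2 contributes at most $64H^2/n$ to the mean squared error. Thus, uniformly over the class,

$$\mathbb E\big|\hat J[w_\zeta]-J[w_\zeta]\big|^2\le e^{o(k)}\frac{(\gamma^2C)^k}n. \tag{11}$$

This proves the upper bound for $J$.

For the gradient, write $J[w_\zeta]=\sum_ja_j\zeta^j$, so that $a_1=\partial_\theta J$. This function is analytic and bounded by $4H$ on a disc whose radius $\varrho$ depends only on $\gamma$ and $C_g$. Hence $|a_j|\le4H\varrho^{-j}$, and

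$$\sum_{l<k}e^{-2\pi il/k}J[w_{\zeta_l}]=a_1+\sum_{j\ge1}a_{1+jk}\,k^{-jk}=\partial_\theta J+O\big((\varrho k)^{-k}\big).$$

The remainder is $O(n^{-1/2})$ for both choices of $k$. By Minkowski's inequality, the sum in (6) multiplies the bound (11) by at most $k^2=e^{o(k)}$. ∎

The argument for $\kappa=0$ used only admissibility. For all fixed $C'$ and $\Lambda'$, it therefore also gives

$$\mathbb E|\hat J[w]-J[w]|^2\le n^{-1+o(1)}\quad\text{uniformly over }(C',\Lambda',0)\text{-admissible weights}. \tag{12}$$

### A.4 Lower Bounds

We first show that observing the states need not help.

**Proposition 3.** *Consider two MDPs on a finite state space $\mathcal Y$, with policies that ignore the state. Suppose the laws of the actions and rewards in the dataset are within total variation distance $1/2$. Then each MDP can be replaced by a prior over finite MDPs, with the same returns and the same $(\Lambda,\kappa)$, so that the laws of the full datasets are within distance $3/5$.*

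*Proof.* Enlarge the state to $(y,i)$, where $i$ is drawn uniformly from $\{1,\dots,I\}$, afresh at every step. Replace $\nu$ by its product with the uniform distribution. Relabel the enlarged states by one uniformly random permutation, which defines the prior. Returns and constants are unchanged.

With probability at least $1-(n(L+1))^2/I$, all indices $i$ in the dataset are distinct. This event is independent of the original process. On it, the observed labels form a uniformly random tuple of distinct states, independent of the actions and rewards. It remains to take $I$ large. ∎

Suppose the target equals $\pm\Delta$ under two priors whose data laws are within distance $3/5$. The two-point argument then gives a worst-case mean squared error of at least $2\Delta^2/5$. It also gives an error of at least $\Delta$ with probability at least $1/5$ on some instance.

**Proposition 4.** *Let $\mathcal A=\{-1,0,1\}$, $k\ge1$ and $\Lambda>1$. Put $\epsilon_0=\min\{1/2,\sqrt{\Lambda-1}\}$ and*

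$$u_k=\tfrac12\kappa^k\ \text{ if }\kappa>0,\qquad u_k=\tfrac12\Big(\frac{\epsilon_0}{10\sqrt k}\Big)^k\ \text{ if }\kappa=0.$$

*For every $|u|\le u_k$ there is an MDP satisfying Assumption 1, on a finite state space that does not depend on $u$, with the following property. Under any fixed action sequence, the rewards are independent signs. All have mean zero, except that*

$$\mathbb E\,r_k=u\,a_k\,\mathbb 1\{a_0,\dots,a_{k-1}\ne0\}. \tag{13}$$

*Proof for $\kappa>0$.* Use states $0,\dots,k$ and an absorbing state, and start at $0$. A nonzero action moves $j<k$ to $j+1$ with probability $\kappa$. All remaining probability goes to the absorbing state, on which $\nu$ is concentrated. Rewards are signs with mean $u\kappa^{-k}a$ in state $k$ and mean zero elsewhere. State $k$ can be occupied only at time $k$, which gives (13).

*Proof for $\kappa=0$.* Let the states be the $4k+4$ equally spaced angles $y\in[0,2\pi)$, with $\nu$ uniform. Put $f_j=2j+1$ and $\omega=\epsilon_0/(10\sqrt k)$. The Rudin–Shapiro signs $\sigma_j$ satisfy $|\sum_{j<k}\sigma_je^{ijy}|\le5\sqrt k$ for all real $y$ [21].

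Under action $0$, the next state is uniform. Under a nonzero action, it has density

$$p_1(y'|y,a)=1+2\omega\operatorname{Re}\sum_{j<k}\sigma_je^{i(f_{j+1}y'-f_jy)}.$$

The sum has modulus $|\sum_{j<k}\sigma_je^{2ij(y'-y)}|$ and integrates to zero in $y'$. So $p_1$ is a density with $|p_1-1|\le\epsilon_0$, and $\int p_1^2\,\mathrm d\nu\le1+\epsilon_0^2\le\Lambda$.

The initial density is $1+\cos f_0y$. Given $(y,a)$, the reward is a sign with mean $u'a\cos f_ky$, independent of the next state, where $|u'|\le1$.

We claim that, given the earlier rewards, the state at time $t\le k$ has density

$$1+v_t\cos f_ty,\qquad v_t=\prod_{j<t}\omega\sigma_j\mathbb 1\{a_j\ne0\},$$

and that it is uniform for $t>k$. The claim holds at $t=0$. If it holds at some $t\le k$, then the joint conditional density of the state and the reward $r_t$ is

$$\tfrac12\,(1+v_t\cos f_ty)(1+r_tu'a_t\cos f_ky). \tag{14}$$

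The frequencies $\pm f_0,\dots,\pm f_k$ are odd and distinct modulo $4k+4$. The product of the two cosines contains only even frequencies.

For $t<k$, the expression (14) has mass $1/2$, so $r_t$ is a fair sign. After normalization, its Fourier coefficient at $f_j$, for $j<k$, is $\frac12v_t\mathbb 1\{j=t\}$. The next density is therefore $1+v_{t+1}\cos f_{t+1}y$.

For $t=k$, the mass is $\frac12(1+r_ku'a_kv_k/2)$, and all those Fourier coefficients vanish. The next state is therefore uniform. From then on, the same calculation with the first factor of (14) equal to one shows that rewards are fair and states stay uniform.

Choosing $u'=2u\,\omega^{-k}\prod_{j<k}\sigma_j$ gives (13). ∎

**Lower bounds in Theorem 3.** Let $\pi_\theta(\pm1)=(1\pm\theta)/2$, evaluated at $\theta=1/2$. Let $\beta(\pm1)=\pi_{1/2}(\pm1)/C$ and $\beta(0)=1-1/C$. Then $\mathbb E_\beta\rho^2=C$ and $|g|\le2$, so Assumptions 2 and 3 hold. In the MDP of Proposition 4,

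$$J=\gamma^ku/2,\qquad\partial_\theta J=\gamma^ku.$$

Let $k$ be the largest integer with $C^{k+1}/(8n)\le u_k^2$. Then $k=(1+o(1))k_n$ for both $\kappa=0$ and $\kappa>0$. Compare the parameters $\pm u$, where $u^2=C^{k+1}/(8n)$, so that $0<u\le1/2$.

The two reward laws differ only if $a_0,\dots,a_k$ are all nonzero, which has probability $C^{-(k+1)}$. The Kullback–Leibler divergence between the laws of the actions and rewards is therefore at most

$$nC^{-(k+1)}\,u\log\frac{1+u}{1-u}\le4nC^{-(k+1)}u^2=\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Proposition 3 and the two-point argument bound both risks from below by

$$\frac25\cdot\frac{\gamma^{2k}u^2}4=\frac{C\,(\gamma^2C)^k}{80\,n}.\qquad∎$$

**Proof of Theorem 4.** The actions are $\pm1$. The behavioral policy is uniform and the target always plays $+1$, so $C=2$. The states are pairs $(j,v)\in\{0,\dots,d\}\times\{\pm1\}$. With $\nu$ uniform, every transition density is at most $2d+2$, so Assumption 1 holds.

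Start at $(0,1)$, and put $q=d/H$. For $j<d$, action $a$ moves $(j,v)$ to $(j+1,va)$ with probability $q$, and otherwise leaves the state unchanged. The reward in these states is zero. The states $(d,v)$ are absorbing. They pay $v$ in the first MDP and $-v$ in the second.

Let $T$ be the absorption time. It is independent of the actions and has mean $H$. By Jensen's inequality, the two returns $\pm H\,\mathbb E\gamma^T$ have modulus at least $H\gamma^H\ge H/4$.

Under the behavioral policy, let $X$ be the conditional mean of the final sign $v$, given $T$ and all actions. Given $T=t$, the first $d-1$ moves occur at a uniformly random subset of the first $t-1$ steps. Products of actions over distinct subsets are orthonormal, so $\mathbb E[X^2|T=t]=\binom{t-1}{d-1}^{-1}$. Since $\mathbb P(T=t)=\binom{t-1}{d-1}q^d(1-q)^{t-d}$,

$$\mathbb EX^2=\sum_{t\ge d}q^d(1-q)^{t-d}=q^{d-1}.$$

The rewards of an episode are determined by $T$ and one sign, whose conditional mean is $\pm X$. The Hellinger affinity of the two laws of actions and rewards in an episode is thus at least $\mathbb E\sqrt{1-X^2}\ge1-q^{d-1}$. For $n$ episodes, the total variation distance is at most $\sqrt{2nq^{d-1}}\le1/2$. Apply Proposition 3 and the two-point argument. ∎

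### A.5 Deterministic Policies

**Proof of Theorem 5.**

*Step 1: a series of bandwidths.* Fix a bounded kernel $K$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil-1$. Let $h\in(0,1)$ be a small constant, independent of $n$. For $l\ge1$, define

$$w_l(s,a)=\frac{h^{-ld_a}K\big((a-\pi_\theta(s))/h^l\big)}{\beta(a|s)}.$$

Write $A_l$ and $r_l$ for the operator and the reward of $w_l$. Write $A_\pi$ and $r_\pi$ for the discounted transition operator and the reward of $\pi_\theta$. Taylor's theorem gives

$$\|A_l-A_\pi\|\le c_1h^{l\alpha},\qquad\|r_l-r_\pi\|\le c_1h^{l\alpha},$$

with $c_1$ independent of $h$. Define

$$A(\zeta)=A_1+\sum_{l\ge1}\zeta^l(A_{l+1}-A_l),$$

and define $r(\zeta)$ in the same way.

Let $Z=c_0h^{-\alpha}$ with $c_0\le1/2$. On $|\zeta|\le Z$, the two series converge and differ from $A_\pi$ and $r_\pi$ by at most $c_1h^\alpha+4c_1c_0$. Fix $c_0$ small enough that this is at most $(1-\gamma)/2$ for all small $h$. For small $h$ we also have $Z\ge2$. Then

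$$\Phi(\zeta)=\mu_0(I-A(\zeta))^{-1}r(\zeta)=\sum_{l\ge0}\Phi_l\zeta^l$$

is analytic and bounded by $4H$ on $|\zeta|\le Z$. The series for $A(1)$ and $r(1)$ telescope, so $\Phi(1)=J$.

*Step 2: estimation on a small circle.* Let $|\zeta|=z_0:=h^{d_a/2}/2$. The pair $(A(\zeta),r(\zeta))$ belongs to the weight

$$w^\zeta=(1-\zeta)\sum_{l\ge0}\zeta^lw_{l+1}.$$

We have $\mathbb E_\beta[|w_l|\,|\,s]=\|K\|_1$ and $\mathbb E_\beta[w_l^2|s]\le\|K\|_2^2h^{-ld_a}/\beta_0$. Summing the geometric series gives

$$\mathbb E_\beta[|w^\zeta|\,|\,s]\le3\|K\|_1,\qquad\mathbb E_\beta[|w^\zeta|^2|s]\le C':=\frac{16\|K\|_2^2}{\beta_0h^{d_a}}.$$

Together with Step 1, this shows that $w^\zeta$ is $(C',9\|K\|_1^2\Lambda,0)$-admissible. By (12), $\hat J[w^\zeta]$ estimates $\Phi(\zeta)$ with root mean squared error $n^{-1/2+o(1)}$, uniformly on the circle. It uses $o(\log n)$ steps per episode.

*Step 3: extrapolation to $\zeta=1$.* Define

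$$\hat\Phi_l=\frac1{2\pi i}\oint_{|\zeta|=z_0}\hat J[w^\zeta]\,\zeta^{-l-1}\,\mathrm d\zeta,$$

and estimate $J$ by $\operatorname{Re}\sum_{l<\ell}\hat\Phi_l$. By Minkowski's inequality and the Cauchy bound $|\Phi_l|\le4HZ^{-l}$, the root mean squared error is at most

$$n^{-1/2+o(1)}z_0^{-\ell}+8HZ^{-\ell}.$$

With $\ell=\lceil\log n/(2\log(Z/z_0))\rceil$, this is $n^{-\chi+o(1)}$, where

$$\chi=\frac{\log Z}{2\log(Z/z_0)}\longrightarrow\frac\alpha{2\alpha+d_a}\quad\text{as }h\to0.$$

A sufficiently small constant $h$ proves the bound for $J$.

*Step 4: the gradient.* Let $\alpha>1$. The compositions $\vartheta\mapsto r(s,\pi_\vartheta(s))$ and $\vartheta\mapsto\int f\,\mathrm dp(\cdot|s,\pi_\vartheta(s))$ have bounded $C^\alpha$ norms, uniformly in $s$ and $|f|\le1$. Hence the reward and the operator of $\pi_{\theta+\epsilon}$ have Taylor expansions in norm, with remainder $O(|\epsilon|^\alpha)$. By the resolvent identity, the return at $\theta+\epsilon$ is a polynomial in $\epsilon$ of degree at most $\lceil\alpha\rceil-1$, plus $O(|\epsilon|^\alpha)$.

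Estimate the returns at $\theta+j\epsilon$, for $j=0,\dots,\lceil\alpha\rceil-1$, each with root mean squared error at most $e_n$. Differentiate their interpolating polynomial at $\theta$. The resulting error is $O(e_n/\epsilon+\epsilon^{\alpha-1})$. Taking $\epsilon=e_n^{1/\alpha}$ gives $O(e_n^{1-1/\alpha})$, which is the stated bound.

*Step 5: optimality.* Take a single state, a behavioral policy uniform on a fixed ball, and $\pi_\theta=(\theta,0,\dots,0)$. Then $J=Hr(\pi_\theta)$, and the data are $nL$ independent regression observations with responses $\pm1$. For a $C^\alpha$ regression function in dimension $d_a$, the optimal pointwise rate for a derivative of order $j<\alpha$ is $(nL)^{-(\alpha-j)/(2\alpha+d_a)}$ [22]. With $L=n^{o(1)}$ and $j=0,1$, these are the stated exponents. ∎
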